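# Learning with the Hinge and Absolute Losses from a Few Attributes per Example

Claude

*Autonomous unpublished manuscript*

**Abstract.** In applications such as medical diagnosis, only $k$ of the $d$ attributes of each training example can be measured. The cost of this restriction is well understood for the squared loss. For the hinge and absolute losses, Bullins, Hazan and Koren showed that it leaves an excess risk which no amount of data removes, and they asked how large this *precision limit* is. We answer their question. For examples and comparators of constant Euclidean norm, the limit is $\Theta(1/k)$ for every $d>k$, even if only one attribute is withheld. We also determine the minimax excess risk with $n$ examples. For all $k\le d/2$ it is, up to universal constants,
$$\min\Big\{1,\ \sqrt{\frac{d}{kn}}+\frac{1}{\sqrt{k\log(e+n/k)}}+\frac1k\Big\}.$$
The upper bound holds for every convex Lipschitz loss. It is attained by an algorithm that discards all but a small set of attributes and then samples the survivors according to its current predictor. This feedback is necessary: a learner that chooses its attributes in advance needs $(d/k)^{\Omega(1/\epsilon)}$ examples to reach excess risk $\epsilon$.

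## 1 Introduction

Linear predictors trained with a convex loss are among the most widely used tools in machine learning. Their analysis usually assumes that each training example is seen in full, which is often unrealistic. A patient in a study may agree to a few medical tests out of hundreds, and a sensor network may be able to read only a few sensors at a time. In the *limited attribute observation* model [1, 2], the learner chooses which $k$ attributes of each example to see. It must still compete with the best predictor that uses all $d$.

For the squared loss, the risk depends only on second moments, and two attributes per example suffice for any accuracy [2, 3]. The hinge loss of support vector machines and the absolute loss of robust regression behave differently. Bullins, Hazan and Koren [4] proved that for these losses even $d-1$ attributes leave a positive excess risk. Their lower bound is of order $d^{-3/2}$ for the absolute loss and exponentially small in $d$ for the hinge loss. They also gave an algorithm that is accurate up to a certain precision, and they left the gap between the bounds as an open problem.

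In this paper, we close that gap and also find the number of examples needed for each attainable accuracy. Algorithm 1 is a general framework for gradient descent on partially observed features. It smooths the loss and estimates the derivative of the smoothed loss with exponentially small bias, which already yields the optimal precision limit. However, the variance of this estimate grows quickly as the smoothing is reduced, and it is multiplied by the dimension. Algorithm 2, called PruDe (for Prune, then Descend), removes this product. It uses a cheap first stage to discard all but a few attributes, and it attains the rate displayed in the abstract.

We then prove matching lower bounds. The main step is a pair of distributions on the unit ball of $\mathbb R^{k+1}$ that agree on every $k$ coordinates but have no common predictor of excess risk $o(1/k)$.

### 1.1 Related Work

Learning from restricted views of examples goes back to Ben-David and Dichterman [1]. Cesa-Bianchi, Shalev-Shwartz and Shamir [2] studied least squares in this model. Hazan and Koren [3] obtained the optimal rate $\sqrt{d/(kn)}$ for ridge regression. We use their sampling rule for inner products, which also appears in [5], and our lower bound for the first term adapts their hidden-coordinates construction. A first stage that estimates the second moments of the attributes was used for least squares by Kukliansky and Shamir [6]. Our pruning step combines such a stage with Maurey's empirical method [7].

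Unbiased gradients for analytic losses were built from a random number of noisy observations in [8] and applied to support vector regression in [3]. Those methods control the number of observations only in expectation, whereas the precision limit comes from a hard cap. Our estimator is an operator version of the Poisson estimator from Monte Carlo simulation [9, 10].

Our last two terms have counterparts in the estimation of nonsmooth functionals [11]. The closest is the problem of learning the distribution of the biases of $n$ coins from $k$ tosses each, where the rates $1/k$ and $1/\sqrt{k\log n}$ were found in [12, 13]. The lower bounds there use conditionally independent tosses. With $d$ such attributes, the average fluctuates by $d^{-1/2}$, which swamps the scale $1/k$ unless $d\gtrsim k^2$. We therefore need a different construction. Distributions with equal $k$-wise marginals are also studied in cryptography [14].

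## 2 Problem Statement

Let $(x,y)$ have an unknown distribution with $x\in\mathbb R^d$ and $\|x\|\le1$, where $\|\cdot\|$ is the Euclidean norm. The loss $\ell(t,y)$ is convex and $1$-Lipschitz in $t$, and $\ell(0,y)$ is integrable. The risk of $w\in\mathbb R^d$ is $L(w)=\mathbb E\,\ell(\langle w,x\rangle,y)$, and we compete with the predictors of norm at most $B$. The two main cases are:

- the *absolute loss* $|t-y|$, with $|y|\le B$;
- the *hinge loss* $(1-yt)_+$, with $y=\pm1$ and $B\ge2$. Some lower bound on $B$ is needed, since the hinge loss is linear on $[-1,1]$.

A *$k$-learner* receives $n$ independent examples, one at a time. For each, it sees the label and reads at most $k\le d$ attributes. It may be randomized, and each choice may depend on everything seen so far, including earlier attributes of the same example. It outputs a vector $\hat w\in\mathbb R^d$ of any norm. It is *passive* if the sets of attributes it reads are chosen independently of the data.

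**Definition 1 (Minimax Risk and Precision Limit).** The minimax excess risk is
$$\mathcal R(n,d,k)=\inf_{k\text{-learners}}\ \sup_{\text{distributions}}\Big(\mathbb E\,L(\hat w)-\min_{\|w\|\le B}L(w)\Big).$$
The precision limit is $\mathcal R(\infty,d,k)=\inf_n\mathcal R(n,d,k)$.

Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $\lesssim$, $\gtrsim$, $\asymp$ hide such constants. Put $\Phi_B(\tau)=B\tau$ for the absolute loss and $\Phi_B(\tau)=\min\{1,B\tau\}$ for the hinge loss. The minimum appears because $\hat w=0$ has hinge risk $1$. Let
$$\psi(n,d,k)=\min\Big\{1,\ \sqrt{\frac{d}{kn}}+\frac{1}{\sqrt{k\log(e+n/k)}}+\frac1k\Big\}.$$
Theorems 2, 3 and 4 below together show that, for both losses,
$$\mathcal R(\infty,d,k)\asymp\Phi_B(1/k)\quad(1\le k<d),\qquad \mathcal R(n,d,k)\asymp\Phi_B(\psi(n,d,k))\quad(1\le k\le d/2).\tag{1}$$

The three terms have a simple interpretation. The first is the cost of finding the relevant attributes. Next, $k$ attributes reveal $\langle w,x\rangle$ up to noise of size $k^{-1/2}$, and deconvolving this noise across many examples gains only the square root of a logarithm. Finally, $k$ attributes determine expectations of polynomials of degree $k$, and these resolve a kink only to scale $1/k$.

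### 2.1 $1/\epsilon$ versus $1/\epsilon^2$ attributes

Fix $B=2$, $k\le d/2$ and a small target excess risk $\epsilon$. By (1), the target is unattainable if $k\le c/\epsilon$. If $k\ge C/\epsilon$, the number of examples needed is of order
$$\frac1{\epsilon^2}\Big(\frac dk+\exp\Theta\Big(\frac1{k\epsilon^2}\Big)\Big).$$
Thus learning becomes possible at about $1/\epsilon$ attributes per example, at a cost exponential in $1/\epsilon$. With $1/\epsilon^2$ attributes per example, the total number of attributes read is $O(d/\epsilon^2)$, as for stochastic gradient descent on complete examples. Neither threshold depends on $d$.

## 3 A General Framework for Descent on Partially Observed Features

We describe the framework for a bounded feature vector $z\in\mathbb R^m$, each coordinate of which costs one attribute to read. Write $L_z(u)=\mathbb E\,\ell(\langle u,z\rangle,y)$.

Let $\kappa(t)=\frac{3}{8\pi}\big(\frac{\sin(t/4)}{t/4}\big)^4$. This is a probability density with a finite first absolute moment, and its Fourier transform is supported in $[-1,1]$. For a bandwidth $\Omega>0$, define the smoothed loss
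$$f_y(t)=\int\ell(t-s/\Omega,\,y)\,\kappa(s)\,ds .$$
Since $\kappa\ge0$, it is still convex. We write $E_i$ for the $i$th elementary symmetric polynomial, with $E_0=1$.

> **Algorithm 1: Smoothed Poisson Descent**
>
> **Require:** budget $k\ge2$, radius $R$, number of examples $T$, parameter $a\ge1$.
>
> 1. Set $\lambda=k/8$, $\ \Omega=\sqrt{a\lambda}/R$, $\ \eta=Re^{-2a}/\sqrt{(1+m/k)T}$ and $u^{(1)}=0$.
> 2. For $t=1,\dots,T$, with $u=u^{(t)}$ and a fresh example $(z,y)$:
>    - (a) Draw $P\sim\mathrm{Poisson}(\lambda)$. If $P>k/2$, set $G=0$ and go to (d).
>    - (b) For $l=1,\dots,P$ independently, draw an index $j$ with probability $u_j^2/\|u\|^2$, read $z_j$, and set $\xi_l=\|u\|^2z_j/u_j$. If $u=0$, set $\xi_l=0$.
>    - (c) Set $G=\sum_{i=0}^P\lambda^{-i}E_i(\xi_1,\dots,\xi_P)\,f_y^{(i+1)}(0)$.
>    - (d) Let $\hat z$ be the average of $mz_je_j$ over $\lfloor k/2\rfloor$ independent uniform indices $j\in[m]$.
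>    - (e) Let $u^{(t+1)}$ be the projection of $u-\eta G\hat z$ onto the ball of radius $R$.
> 3. **Return** $\bar u=\frac1T\sum_{t\le T}u^{(t)}$.

The algorithm reads at most $k$ coordinates of every example. Without the cap in Step (a), $G$ would be exactly unbiased for $f_y'(\langle u,z\rangle)$. Increasing $a$ reduces the smoothing error and increases the variance of $G$. The following result quantifies this tradeoff, and is proved in Appendix A.

**Theorem 1.** *Let $H=\mathbb E\exp(2a\|z\|^2)$. The output of Algorithm 1 satisfies*
$$\mathbb E L_z(\bar u)-\min_{\|u\|\le R}L_z(u)\le CR\Big[\frac1{\sqrt{ak}}+\big(e^{2a}+e^{-2a}H\big)\Big(\sqrt{\frac{1+m/k}{T}}+e^{-k/8}\Big)\Big].$$

We choose $a$ through the function
$$a(v)=\max\Big\{1,\Big\lfloor\min\Big(\frac{\log v}8,\frac k{32}\Big)\Big\rfloor\Big\}\asymp\min\{\log(e+v),\,k\}.$$
With $z=x$, $R=B$, $T=n$ and $a=a(n/d)$, we obtain a predictor of norm at most $B$ whose expected excess risk is at most
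$$CB\Big[\sqrt{\frac d{kn}}+\frac1{\sqrt{k\log(e+n/d)}}+\frac1k\Big].\tag{2}$$
This gives the optimal precision limit. To get the optimal rate, we must replace $n/d$ by $n/k$ inside the logarithm.

## 4 The PruDe Algorithm

PruDe first estimates the scale of each attribute. It then keeps a random set of attributes, favoring those of large scale, and never reads the others again. We state it for $B=1$. For general $B$, apply it to the loss $\ell(Bt,y)/B$ and multiply the output by $B$.

> **Algorithm 2: PruDe (Prune, then Descend)**
>
> 1. Set $a=a(n/k)$, $\ N=\min\{\lfloor n/(2\lceil d/k\rceil)\rfloor,\ ak\}$ and $m=6aN$. If $k=1$ or $N=0$, return $0$.
> 2. Split $[d]$ into $\lceil d/k\rceil$ groups of size at most $k$, and read each group on $N$ fresh examples. Let $s_j$ be the sum of the squares of the $N$ observed values of attribute $j$. If $\sum_js_j>2N$, return $0$.
> 3. Set $q_j=\frac{s_j}{3N}+\frac1d\big(1-\frac{\sum_is_i}{3N}\big)$, and draw $j_1,\dots,j_m$ independently from $q$.
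> 4. Put $\bar x_j=x_j\mathbb 1\{x_j^2\le s_j\}$, and define features $z_l=\bar x_{j_l}/\sqrt{mq_{j_l}}$ for $l\in[m]$.
> 5. Run Algorithm 1 on these features with $R=6$ and $T=\lceil n/2\rceil$, obtaining $\bar u$.
> 6. **Return** $\hat w=\sum_l\bar u_l\,e_{j_l}/\sqrt{mq_{j_l}}$.

The truncation in Step 4 is used only in training. The output is an ordinary linear predictor, although its norm may exceed $B$.

**Theorem 2.** *For every convex $1$-Lipschitz loss and all $n\ge1$ and $1\le k\le d$, PruDe is a $k$-learner with*
$$\mathbb E L(\hat w)-\min_{\|w\|\le B}L(w)\le CB\,\psi(n,d,k).$$

The proof, in Appendix B, shows that pruning costs $O(N^{-1/2})$ in risk and keeps the quantity $H$ of Theorem 1 under control. The scale estimates $s_j/N$ need not be accurate. An exchangeability argument takes the place of concentration, and this avoids a factor of $\log d$.

## 5 Lower Bounds

In this section the loss is the absolute loss or the hinge loss. We begin with the precision limit.

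**Theorem 3.** *For all $1\le k<d$ and all $n$, $\ \mathcal R(n,d,k)\ge c\,\Phi_B(1/k)$.*

We start from a product of densities whose Fourier transforms have compact support, and multiply it by a rapidly oscillating function of the sum of the coordinates. The result integrates to zero in each coordinate, so its positive and negative parts cannot be told apart when any coordinate is missing. Such densities necessarily have unbounded support, and plain truncation destroys the cancellation. Appendix C gives a multiscale truncation that preserves it exactly and loses only a constant factor.

The same construction shows that feedback cannot be dispensed with.

**Corollary 1.** *Let $2\le j\le d$. If $n\le c\,(d/k)^j$, every passive $k$-learner has worst-case expected excess risk at least $c\,\Phi_B(1/j)$.*

For instance, let $B=2$ and $k\asymp\epsilon^{-2}$. Then PruDe reaches excess risk $O(\epsilon)$ with $O(d)$ examples, while a passive learner needs $(d/k)^{\Omega(1/\epsilon)}$.

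Our last result, proved in Appendix D, shows that the other two terms of $\psi$ are also necessary.

**Theorem 4.** *For all $1\le k\le d/2$ and all $n$, $\ \mathcal R(n,d,k)\ge c\,\Phi_B(\psi(n,d,k))$.*

## 6 Discussion

We determined the precision limit of the hinge and absolute losses for every $k<d$, and their minimax rate for every $k\le d/2$. Since Theorem 2 covers all convex Lipschitz losses, the absolute loss is, up to constants, the hardest such loss in these ranges.

Some questions remain. We have not determined the finite-sample rate when $k$ is close to $d$. For learners that must output a vector of norm at most $B$, the bound (2) matches Theorem 4 when $n\le d$ or $n\ge d^{1.01}$, and we do not know the rate in between. Finally, our lower bounds use the kink of the loss, so they do not address smooth losses such as the logistic loss.

## References

[1] S. Ben-David and E. Dichterman, "Learning with restricted focus of attention," *J. Comput. Syst. Sci.*, 1998.

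[2] N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir, "Efficient learning with partially observed attributes," *JMLR*, 2011.

[3] E. Hazan and T. Koren, "Linear regression with limited observation," *ICML*, 2012. See also arXiv:1108.4559.

[4] B. Bullins, E. Hazan, and T. Koren, "The limits of learning with missing data," *NeurIPS*, 2016.

[5] K. Clarkson, E. Hazan, and D. Woodruff, "Sublinear optimization for machine learning," *J. ACM*, 2012.

[6] D. Kukliansky and O. Shamir, "Attribute efficient linear regression with distribution-dependent sampling," *ICML*, 2015.

[7] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[8] N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir, "Online learning of noisy data," *IEEE Trans. Inf. Theory*, 2011.

[9] W. Wagner, "Unbiased Monte Carlo evaluation of certain functional integrals," *J. Comput. Phys.*, 1987.

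[10] A. Beskos, O. Papaspiliopoulos, G. Roberts, and P. Fearnhead, "Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes," *J. R. Stat. Soc. B*, 2006.

[11] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Relat. Fields*, 1999.

[12] K. Tian, W. Kong, and G. Valiant, "Learning populations of parameters," *NeurIPS*, 2017.

[13] R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade, "Maximum likelihood estimation for learning populations of parameters," *ICML*, 2019.

[14] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson, "Bounded indistinguishability and the complexity of recovering secrets," *CRYPTO*, 2016.

[15] R. P. Boas, *Entire Functions*. Academic Press, 1954.

[16] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

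[17] V. V. Petrov, *Sums of Independent Random Variables*. Springer, 1975.

[18] S. Dharmadhikari and K. Joag-Dev, *Unimodality, Convexity, and Applications*. Academic Press, 1988.

## Appendix A: Proof of Theorem 1

The standard facts (F1)–(F4) are stated in Appendix E. We first compute the moments of the uncapped estimator.

**Lemma 1.** *Let $g:\mathbb R\to\mathbb R$ be smooth with $\|g^{(i)}\|_\infty\le\Omega^i$ for all $i\ge0$. Let $\xi_1,\xi_2,\dots$ be i.i.d. with mean $t$ and second moment $v$, and let $P\sim\mathrm{Poisson}(\lambda)$ be independent of them. Then $G_0=\sum_{i\le P}\lambda^{-i}E_i(\xi_1,\dots,\xi_P)g^{(i)}(0)$ satisfies*
$$\mathbb EG_0=g(t),\qquad \mathbb EG_0^2=\sum_{i\ge0}\frac{(v/\lambda)^i}{i!}\,g^{(i)}(t)^2\le e^{\Omega^2v/\lambda}.$$

*Proof.* Define a linear functional on entire power series by $\Lambda(X^i)=g^{(i)}(0)$. Taylor's formula gives $\Lambda(X^ie^{tX})=g^{(i)}(t)$. We have $G_0=\Lambda(W)$, where $W(X)=\prod_{l\le P}(1+\xi_lX/\lambda)$. The generating function of the Poisson law gives, coefficient by coefficient,
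$$\mathbb E\,W(X)=e^{tX},\qquad \mathbb E\,W(X)W(Y)=e^{tX+tY+vXY/\lambda}.$$
Apply $\Lambda$ to the first identity. In the second, expand $e^{vXY/\lambda}$ and apply $\Lambda$ in each variable. The interchanges of sums and expectations are justified because the expectations remain finite when $\xi_l$ is replaced by $|\xi_l|$ and $X,Y$ by $\Omega$. ∎

*Proof of Theorem 1.* Let $F(u)=\mathbb Ef_y(\langle u,z\rangle)$. This function is convex, and
$$|F-L_z|\le C/\Omega\le CR/\sqrt{ak}.\tag{3}$$
The function $g=f_y'$ is the convolution of $\ell'(\cdot,y)$, which is bounded by $1$, with the density $\Omega\kappa(\Omega\,\cdot)$. By (F1), $\|g^{(i)}\|_\infty\le\Omega^i$.

Condition on the current iterate $u$ and on $(z,y)$. The variables $\xi_l$ have mean $\langle u,z\rangle$ and second moment at most $R^2\|z\|^2$. By Lemma 1,
$$\mathbb EG_0=f_y'(\langle u,z\rangle),\qquad \mathbb EG_0^2\le e^{a\|z\|^2}.$$
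The algorithm uses $G=G_0\mathbb 1\{P\le4\lambda\}$, and $\mathbb P(P>4\lambda)\le e^{(e-1)\lambda-4\lambda}\le e^{-2\lambda}$. By Cauchy–Schwarz,
$$|\mathbb EG-f_y'(\langle u,z\rangle)|\le e^{-\lambda}e^{a\|z\|^2/2}.$$
The vector $\hat z$ is conditionally independent of $G$ and has mean $z$. Since $\lfloor k/2\rfloor\ge k/3$, it satisfies $\mathbb E\|\hat z\|^2\le3(1+m/k)\|z\|^2$.

Now average over $(z,y)$ and use $\|z\|^2\le e^{a\|z\|^2}$. Conditionally on $u$,
$$\mathbb E\|G\hat z\|^2\le3(1+m/k)H,\qquad \|\mathbb E[G\hat z]-\nabla F(u)\|\le e^{-k/8}\sqrt H.$$
Convexity and (F2) then give, for every $\|u^*\|\le R$,
$$\mathbb EF(\bar u)-F(u^*)\le\frac{R^2}{2\eta T}+\frac{3\eta}2(1+m/k)H+2Re^{-k/8}\sqrt H.$$
The theorem follows from (3), the value of $\eta$, and $2\sqrt H\le e^{2a}+e^{-2a}H$. ∎

To obtain (2), note that $H\le e^{2a}$ when $z=x$. Every value $a=a(v)$ satisfies
$$e^{2a-k/8}\le e^{2-k/16}\lesssim1/k.\tag{4}$$
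It remains to bound $e^{2a}\sqrt{d/(kn)}$. If $a=1$, this is of the order of the first term of (2). If $a\ge2$, then $n\ge de^{8a}$, so it is at most $e^{-2a}/\sqrt k\le1/\sqrt{ak}$.

## Appendix B: Proof of Theorem 2

We must show that, for $B=1$, the expected excess risk of PruDe is $O(\psi)$. The algorithm uses at most $\lfloor n/2\rfloor+\lceil n/2\rceil=n$ examples. Let $w^*$ minimize $L$ on the unit ball. We write $\mathbb E_x$ for expectation over a fresh example only.

The output $0$ has excess risk at most $1$. If it is returned in Step 1, then $\psi\ge1/2$ and we are done. In Step 2, $\sum_js_j$ is a sum of independent $[0,1]$-valued variables with total mean at most $N$. By Chebyshev's inequality, it exceeds $2N$ with probability at most $1/N$. All remaining error terms are set to zero on that event. Off it, $q$ is a positive probability vector with $q_j\ge s_j/(3N)$.

**Claim 1.** *$\mathbb E\,\mathbb E_x|\langle w^*,x-\bar x\rangle|\le N^{-1/2}$ and $\mathbb E\,\mathbb E_x|\langle\hat w,x\rangle-\langle\bar u,z\rangle|\le6N^{-1/2}$.*

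*Proof.* Let $\delta_j=\mathbb E_x|x_j-\bar x_j|$. Then $\delta_j^2\le\mathbb E_x[x_j^2]\,\mathbb P_x(x_j^2>s_j)$. Among $N+1$ nonnegative numbers, at most one exceeds the sum of the others. By exchangeability, $\mathbb P(x_j^2>s_j)\le1/(N+1)$, and so $\mathbb E\|\delta\|^2\le1/N$.

The first inner expectation is at most $\|\delta\|$. Since $\|\bar u\|\le6$, the second is at most $6\big(\sum_l\delta_{j_l}^2/(mq_{j_l})\big)^{1/2}$. The sum under the root has mean $\|\delta\|^2$ over the draw of $j_1,\dots,j_m$. ∎

**Claim 2.** *Let $\Delta^2=\min_{\|u\|\le6}\mathbb E_x(\langle u,z\rangle-\langle w^*,\bar x\rangle)^2$. Then $\mathbb E\Delta^2\le C/m$.*

*Proof.* Let $V=\sum_j(w_j^*)^2\,\mathbb E_x[\bar x_j^2]/q_j$. With the convention $0/0=0$,
$$\bar x_j^2/q_j\le6N\,x_j^2/(s_j+x_j^2).$$
The ratio on the right has mean at most $1/(N+1)$ by exchangeability. Hence $\mathbb EV\le6$.

Condition on Step 2 and fix an integer $1\le b\le m$. Take $b$ disjoint blocks $I\subseteq[m]$ of size $\lfloor m/b\rfloor\ge m/(2b)$, and define
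$$u^I_l=\frac{\sqrt m}{|I|}\,\frac{w^*_{j_l}}{\sqrt{q_{j_l}}}\,\mathbb 1\{l\in I\}.$$
Then $\langle u^I,z\rangle$ is an average of $|I|$ independent unbiased estimates of $\langle w^*,\bar x\rangle$. Therefore
$$\mathbb E\|u^I\|^2\le2b,\qquad \mathbb E\,\mathbb E_x(\langle u^I,z\rangle-\langle w^*,\bar x\rangle)^2\le2bV/m.$$
Call $I$ good if both quantities are at most four times these bounds. The blocks are good independently, each with probability at least $1/2$. By Hoeffding's inequality, at least $b/4$ are good with probability at least $1-e^{-b/8}$.

In that case, the average of the good $u^I$ has squared norm at most $8b/(b/4)=32$, because their supports are disjoint. By convexity, its squared error is at most $8bV/m$. Thus
$$\mathbb P\big(\Delta^2>8b(V+1)/m\big)\le e^{-b/8}.$$
This also holds for $b>m$, since $u=0$ shows that $\Delta\le1$. Summing over $b$ bounds the conditional mean of $\Delta^2$ by $C(V+1)/m$. ∎

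**Claim 3.** *$\mathbb EH\le e^{4a}$.*

*Proof.* Fix $x$ and the outcome of Step 2. The $z_l^2$ are independent, have mean at most $1/m$, and are bounded by $3N/m=1/(2a)$. Since $e^v\le1+2v$ on $[0,1]$, we get $\mathbb Ee^{2a\|z\|^2}\le(1+4a/m)^m\le e^{4a}$. ∎

The loss is $1$-Lipschitz, so
$$L(\hat w)-L(w^*)\le\mathbb E_x|\langle\hat w,x\rangle-\langle\bar u,z\rangle|+\Big(L_z(\bar u)-\min_{\|u\|\le6}L_z(u)\Big)+\Delta+\mathbb E_x|\langle w^*,x-\bar x\rangle|.$$
Apply Theorem 1 conditionally on Steps 2 and 3. The three claims and $N\le m\le6a^2k$ give
$$\mathbb EL(\hat w)-L(w^*)\lesssim\frac1{\sqrt N}+\frac1{\sqrt{ak}}+\frac{ae^{2a}}{\sqrt n}+e^{2a-k/8}.$$
Here $N\ge\min\{nk/(8d),ak\}$, and the last term is $O(1/k)$ by (4). If $a=1$, the third term is $O(n^{-1/2})=O(\sqrt{d/(kn)})$. If $a\ge2$, then $n\ge ke^{8a}$, and the third term is at most $ae^{-2a}/\sqrt k\le1/\sqrt{ak}$. Since $a\asymp\min\{\log(e+n/k),k\}$ and $d/(kn)\le1$, the theorem follows. ∎

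## Appendix C: Proof of Theorem 3

We first give a reduction that is shared by all our lower bounds, and then construct the hard distributions.

### C.1 From skewed distributions to learning problems

Let $\tau>0$ and $K\ge1$. A distribution $Q$ on the unit ball of $\mathbb R^D$ is *$(\tau,K)$-skewed* if it is exchangeable and, for $u\sim Q$, the variable $t=D^{-1/2}\sum_iu_i$ satisfies
$$\mathbb E|t|\le K\tau,\qquad \mathbb E|t-\tau|\le\mathbb E|t|-\tau/K.$$

Fix such a $Q$, an integer $1\le M\le\min\{\tau^{-2},d-D\}$, and $B\ge2$. Identify $\mathbb R^D$ with the first $D$ coordinates of $\mathbb R^d$, and put
$$\mathbf e=D^{-1/2}(e_1+\dots+e_D),\qquad \rho=\min\{1/8,\ 1/(3K^3B\tau)\}.$$
For $\theta\in\{\pm1\}^M$ and an injection $\pi:[M]\to\{D+1,\dots,d\}$, define
$$x=\frac4{3B}\,\mathbf e+s\Big(\rho u+\frac14\theta_Je_{\pi(J)}\Big).\tag{5}$$
Here $u\sim Q$, the uniform sign $s$, and the uniform index $J\in[M]$ are independent. Note that $\|x\|\le1$. We attach labels as follows.

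- *Hinge loss.* The example is $(x,+1)$ with probability $2/3$, and $(\frac4{3B}\mathbf e,-1)$ otherwise.
- *Absolute loss.* Rescaling labels and predictors reduces the problem to $B=2$. The example is then $(x,1)$.

In both cases, a $k$-learner can be simulated by reading at most $k$ coordinates of each of $n$ independent copies of $x$. Let $\mathbb P_{\theta,\pi}$ be the law of its output, and let $\theta^j$ be $\theta$ with its $j$th sign flipped.

**Lemma 2.** *Let $\theta$ be uniform, and let $\pi$ be independent of $\theta$ with any distribution. Suppose that a learner satisfies*
$$\frac1M\sum_{j=1}^M\mathbb E_{\theta,\pi}\,\mathrm{TV}(\mathbb P_{\theta,\pi},\mathbb P_{\theta^j,\pi})\le\frac1{4K^2}.\tag{6}$$
*Then its expected excess risk is at least $c_K\Phi_B(\tau)$ for some $(\theta,\pi)$, where $c_K>0$ depends only on $K$.*

*Proof.* Let $A(w)=\mathbb E|\langle w,x\rangle-1|$, $\ \beta=3B\rho/4$ and $\mu=\beta\,\mathbb E|t|\le K\beta\tau$. For $w\in\mathbb R^d$, put $\alpha=\frac4{3B}\langle w,\mathbf e\rangle$ and $b_j=w_{\pi(j)}/4$.

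The function $A$ is convex and invariant under permutations of the first $D$ coordinates. Averaging those coordinates gives
$$A(w)\ge\frac1M\sum_jF(\alpha,\theta_jb_j),\qquad F(\alpha,b)=\mathbb E|\alpha-1+s(\alpha\beta t+b)|.$$
By convexity and the symmetry of $s$,
$$\tfrac12\big(F(\alpha,b)+F(\alpha,-b)\big)\ge F(\alpha,0)\ge\max\{|\alpha-1|,\,|\alpha|\mu\}\ge\frac\mu{1+\mu}.$$
As in Assouad's argument, pair $\theta$ with $\theta^j$ and integrate this inequality against the common part of the two output laws. Since $F\ge0$, condition (6) gives
$$\mathbb EA(\hat w)\ge\Big(1-\frac1{4K^2}\Big)\frac\mu{1+\mu}\ge\mu-\frac\mu{4K^2}-\mu^2\ge\mu-\frac{\beta\tau}{2K}.$$
The expectation includes $(\theta,\pi)$, and the last step uses $\beta\tau\le1/(4K^3)$.

The comparator $w^\circ=\frac{3B}4\mathbf e-4\beta\tau\sum_j\theta_je_{\pi(j)}$ satisfies
$$\|w^\circ\|^2\le\tfrac9{16}B^2+9B^2\rho^2\le B^2,\qquad A(w^\circ)=\beta\,\mathbb E|t-\tau|\le\mu-\beta\tau/K.$$
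Hence $\mathbb E[A(\hat w)-A(w^\circ)]\ge\beta\tau/(2K)$, where $\beta\tau=\min\{3B\tau/32,\,1/(4K^3)\}$. Since $\tau\le1$, this proves the lemma for the absolute loss.

For the hinge loss, use $2v_+=|v|+v$ and $\mathbb E\langle w,x\rangle=\alpha$ to get
$$L(w)=\tfrac13A(w)+\tfrac13(1-\alpha)+\tfrac13(1+\alpha)_+\ge\tfrac13A(w)+\tfrac23 .$$
Equality holds at $w^\circ$, so the same bound holds with an extra factor $1/3$. ∎

### C.2 A family of skewed distributions

Let $\chi\ne0$ be a real even Schwartz function whose Fourier transform is supported in $[-1/2,1/2]$. Let $\phi(r)$ be the probability density proportional to $\int_r^\infty v\chi(v)^2dv$. It is even, positive and Schwartz. It is strictly decreasing on $[0,\infty)$, because the zeros of the entire function $\chi$ are isolated. Since $\phi'(r)\propto-r\chi(r)^2$, we have $\hat\phi(\zeta)=0$ for $|\zeta|\ge1$. Define the odd function
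$$o(r)=\phi(r)\sin2r=\frac1{2\pi}\int_{1\le|\zeta|\le3}\hat o(\zeta)e^{i\zeta r}\,d\zeta.\tag{7}$$

Let $U$ be either $\phi$, with $D\ge1$, or the uniform density on $[-1,1]$, with $D\ge5$. For $D^{-1/2}\le\omega\le1$ and $u\in\mathbb R^D$, set
$$r=\omega\sum_iu_i,\qquad \nu(u)=o(r)\prod_iU(u_i),\qquad Z=\int\nu_+,\qquad Q_0=\nu_+/Z.$$
The distribution $Q_0$ is exchangeable. We write $\check Q$ for the image of a distribution $Q$ under $u\mapsto-u$. Since $\nu$ is odd, $Q_0-\check Q_0=\nu/Z$.

**Lemma 3.** *There is a universal $\gamma\in(0,1]$ such that*
$$Z\ge\frac c{\omega\sqrt D},\qquad \mathbb E_{Q_0}|r|\le C,\qquad \mathbb E_{Q_0}\big(|r|-|r-\gamma|\big)\ge c\gamma.$$

*Proof.* Write the density of $r$ under $U^{\otimes D}$ as $p(r)/(\omega\sqrt D)$. By (F4), $p$ is even and nonincreasing on $[0,\infty)$. By (F3) and $\omega\sqrt D\ge1$, we have $p\le C$ everywhere and $p\ge c$ on $[0,2]$ for all large $D$. The finitely many remaining values of $D$ also satisfy these bounds, because the density of $\sum_iu_i$ is bounded and is positive at $2\sqrt D$.

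It follows that $Z'=\omega\sqrt D\,Z=\int o_+p$ lies in $[c,C]$. Under $Q_0$, the variable $r$ has density $o_+p/Z'\le C\phi$. This gives the first two claims.

Next, $\phi p$ is nonincreasing on $[0,\infty)$, so each full period of $\sin2r$ contributes a nonnegative amount to the integral below. Keeping only the first period,
$$\mathbb E_{Q_0}\operatorname{sign}r=\frac1{Z'}\int_0^\infty\phi p\sin2r\,dr\ge\frac1{Z'}\int_0^{\pi/2}p(r)\big[\phi(r)-\phi(r+\tfrac\pi2)\big]\sin2r\,dr\ge c.$$
Finally, $|r|-|r-\gamma|\ge\gamma\operatorname{sign}r-2\gamma\mathbb 1\{0\le r<\gamma\}$. The right side has mean at least $\gamma(c-C\gamma)$, so a small enough $\gamma$ works. ∎

### C.3 Truncation with exact cancellation

**Lemma 4.** *For every $\varepsilon\in(0,1)$ there is $A_\varepsilon\ge1$ with the following property. Let $D\ge1$, and let $f:\mathbb R\to\mathbb C$ satisfy $|f|\le\phi$ and $\int f=0$. Then there is a permutation-invariant function $F$ on $\mathbb R^D$ that is supported in $\{\|u\|\le A_\varepsilon\sqrt D\}$, integrates to zero in each coordinate, and satisfies $\|F-f^{\otimes D}\|_1\le\varepsilon/D^2$.*

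*Proof.* Let $\delta=\varepsilon/(4e^2)$ and $R\ge1$. For $l\ge0$, put
$$f_l=f\,\mathbb 1_{[-2^lR,\,2^lR]}+\Big(\int_{|v|>2^lR}f\Big)\cdot\tfrac12\mathbb 1_{[-1,1]}.$$
Then $\int f_l=0$ and $\|f_l\|_1\le1$. Let $h_0=f_0$ and $h_l=f_l-f_{l-1}$ for $l\ge1$. Each $h_l$ has integral zero and is supported in $[-2^lR,2^lR]$. Since $\phi$ is Schwartz, we can choose $R$, depending only on $\varepsilon$, so that
$$\|h_l\|_1\le2\int_{|v|>2^{l-1}R}\phi\le\delta\,2^{-10l}\qquad(l\ge1).$$

Expand $f^{\otimes D}=\sum h_{l_1}\otimes\dots\otimes h_{l_D}$, which converges absolutely in $L^1$. Say that a level $l\ge1$ is *crowded* in a term if more than $D8^{-l}$ of the indices $l_i$ equal $l$. Let $F$ be the sum of the terms with no crowded level. It is permutation-invariant and integrates to zero in each coordinate. On its support,
$$\|u\|^2\le\sum_{l\ge0}D8^{-l}\,4^lR^2=2R^2D,$$
so we take $A_\varepsilon=\sqrt2R$.

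Group the discarded terms by their highest crowded level $l$, and let $\mathcal E_l$ be the sum of a group. Membership in this group depends only on the positions and values of the indices that are at least $l$. We may therefore sum over the smaller indices *before* taking norms. This puts the factor $f_{l-1}$, of norm at most $1$, in each of their positions.

Let $N=\lfloor D8^{-l}\rfloor+1$, so that $D<8^lN$. At least $N$ indices equal $l$, and $\sum_{i\ge l}\|h_i\|_1\le8^{-l}$. Hence
$$\|\mathcal E_l\|_1\le\binom DN\|h_l\|_1^N\Big(1+\sum_{i\ge l}\|h_i\|_1\Big)^D\le(e8^l)^N(\delta2^{-10l})^Ne^N=(e^2\delta\,2^{-7l})^N.$$
Since $D^2\le64^l4^N$, we get $D^2\|\mathcal E_l\|_1\le64^l(\varepsilon2^{-7l})^N\le\varepsilon2^{-l}$. Summing over $l\ge1$ finishes the proof. ∎

### C.4 Completing the proofs

*Proof of Theorem 3.* Take $U=\phi$, $\omega=1$ and $D=k$. Let $f_\zeta(v)=\phi(v)e^{i\zeta v}$, which has integral zero for $|\zeta|\ge1$. By (7),
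$$\nu=\frac1{2\pi}\int_{1\le|\zeta|\le3}\hat o(\zeta)\,f_\zeta^{\otimes D}\,d\zeta.$$
Replace each $f_\zeta^{\otimes D}$ by the function constructed in Lemma 4, which depends measurably on $\zeta$. Let $\nu'$ be the odd part of the real part of the result. Then $\nu'$ is permutation-invariant, is supported in $\{\|u\|\le A_\varepsilon\sqrt D\}$, and integrates to zero in each coordinate. Since $\nu$ is real and odd, $\|\nu'-\nu\|_1\le C\varepsilon/D^2$.

Let $Q_1=\nu'_+/\int\nu'_+$. Since $Z\ge c/\sqrt D$, this is well defined for small $\varepsilon$, and $\|Q_1-Q_0\|_1\le C\varepsilon/D$. The function $|r|-|r-\gamma|$ is bounded by $\gamma$ in absolute value, and $|r|\le A_\varepsilon D$ on the support of $Q_1$. Fixing $\varepsilon$ to be a small universal constant, Lemma 3 gives
$$\mathbb E_{Q_1}|r|\le C,\qquad \mathbb E_{Q_1}\big(|r|-|r-\gamma|\big)\ge c\gamma.$$
Let $Q$ be the law of $u/(A_\varepsilon\sqrt D)$ for $u\sim Q_1$. It is $(\tau,K)$-skewed with $\tau=\gamma/(A_\varepsilon k)$ and a universal $K$. Moreover, $Q_1-\check Q_1$ is proportional to $\nu'$, so $Q$ and $\check Q$ have the same marginal on any $D-1$ coordinates.

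Use (5) with $M=1$ and $\pi(1)=k+1$. Only the first $k+1$ coordinates of $x$ can be nonzero. We check that omitting any one of them leaves a law that does not depend on $\theta$.

- If coordinate $k+1$ is omitted, this is immediate from (5).
- Otherwise, condition on the uniform sign $\sigma=s\theta$, which determines coordinate $k+1$. The law of $su$ is then $Q$ or $\check Q$, according to the value of $\sigma\theta$. These agree once a coordinate is omitted.

For a fixed history and random seed, the event that the learner reads a given sequence of coordinates and sees values in a given set depends only on those coordinates. Its view of each example therefore has the same law for both values of $\theta$. The left side of (6) is zero for every $n$, and Lemma 2 applies. ∎

*Proof of Corollary 1.* A uniformly random $j$-subset of $[d]$ lies in a given set of size at most $k$ with probability at most $(k/d)^j$. Hence, for a passive learner, some fixed $j$-subset $S$ is read in full on at least one example with probability at most $n(k/d)^j$. Place the construction above, with $D=j-1$, on the coordinates in $S$. Conditionally on $S$ never being read in full, the observations have the same law for both values of $\theta$. So (6) holds whenever $n(k/d)^j\le1/(4K^2)$. ∎

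## Appendix D: Proof of Theorem 4

It suffices to prove the lower bound for each of the three terms of $\psi$ separately. Theorem 3 handles $1/k$.

### D.1 The term $1/\sqrt{k\log(e+n/k)}$

Let $D=\lceil3k/2\rceil$ and $M=\lfloor k/2\rfloor$, so that $D+M=2k\le d$. Let $a=C_0\log(e+n/k)$ for a large constant $C_0$. If $k\le2$ or $a>D$, this term is $O(1/k)$ and there is nothing more to prove.

Otherwise, take $U$ uniform on $[-1,1]$ and $\omega=\sqrt{a/D}$. Let $Q$ be the law of $u/\sqrt D$ for $u\sim Q_0$. By Lemma 3, it is $(\tau,K)$-skewed with $\tau=\gamma/\sqrt{aD}$ and a universal $K$. Also $M\le\tau^{-2}$.

Let $\varrho$ be the total variation distance between the marginals of $Q$ and $\check Q$ on the first $k$ coordinates. Integrate $\nu/Z$ over the other $D-k\ge D/3$ coordinates using (7). Since $0\le\frac{\sin v}v\le e^{-v^2/6}$ for $|v|\le3$,
$$\varrho\le\frac CZ\max_{1\le|\zeta|\le3}\Big(\frac{\sin\omega\zeta}{\omega\zeta}\Big)^{D-k}\le C\sqrt a\,e^{-a/18}.$$

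Use (5) with any fixed $\pi$, and reveal $J$ and $\sigma=s\theta_J$ to the learner for free. Given these, $su$ has law $Q$ or $\check Q$, according to the value of $\sigma\theta_J$. Both laws are exchangeable, so adaptively chosen distinct coordinates have the same joint law as the first coordinates taken in order. The learner can thus be simulated from $n$ independent copies of $(J,\sigma,su_1,\dots,su_k)$.

Flipping $\theta_j$ affects a copy only when $J=j$. Hence each distance in (6) is at most
$$n\varrho/M\le C(n/k)\sqrt a\,e^{-a/18}.$$
This is below $1/(4K^2)$ when $C_0$ is large enough, and Lemma 2 gives the claim.

### D.2 The term $\sqrt{d/(kn)}$

Let $M=\lceil256nk/d\rceil$. Suppose first that $M>d-1$. Then $nk>d^2/512$, so $n/k\ge c$ and $\log(e+n/k)\lesssim\sqrt{n/k}\lesssim n/d$. In this case the present term is dominated by that of Section D.1.

Now let $M\le d-1$. Take $D=1$ and $\tau=M^{-1/2}$, and let $Q$ be the point mass at $\tau$, which is $(\tau,1)$-skewed. Choose disjoint blocks $I_1,\dots,I_M\subseteq\{2,\dots,d\}$ of size $b=\lfloor(d-1)/M\rfloor\ge d/(4M)$. Let the $\pi(j)\in I_j$ be independent and uniform.

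Say that $j$ is *discovered* if the learner ever reads a nonzero value at $\pi(j)$. Runs under $\theta$ and $\theta^j$ with the same randomness coincide until then. So the left side of (6) is at most the expected fraction of discovered indices.

Let $S_i$ be the set of coordinates that the learner would read on example $i$ if every answer outside the first coordinate were zero. It has at most $k$ elements and is independent of the index $J_i$ of that example. List as *guesses for $j$* the elements of $S_i\cap I_j$, over all $i$ with $J_i=j$, in order of $i$. Then $j$ is discovered only if $\pi(j)$ is among its guesses. If $N_j$ is the number of guesses for $j$, then
$$\sum_j\mathbb EN_j=\sum_i\mathbb E|S_i\cap I_{J_i}|\le nk/M.$$

Up to and including the first correct guess, the list for $j$ agrees with the list from the run in which coordinate $\pi(j)$ is always zero. That list is independent of $\pi(j)$. So the first $\lfloor b/8\rfloor$ guesses contain $\pi(j)$ with probability at most $1/8$. By Markov's inequality,
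$$\frac1M\sum_j\mathbb P(j\text{ is discovered})\le\frac18+\frac{8nk}{M^2b}\le\frac18+\frac{32nk}{dM}\le\frac14.$$
Thus (6) holds with $K=1$. Since $\tau\gtrsim\min\{1,\sqrt{d/(kn)}\}$, Lemma 2 completes the proof. ∎

## Appendix E: Helpful Results

**(F1) Bernstein's inequality** [15, Chapter 11]. If $h\in L^1(\mathbb R)$ has Fourier transform supported in $[-\Omega,\Omega]$, then $\|h^{(i)}\|_1\le\Omega^i\|h\|_1$ for all $i\ge0$.

**(F2) Online gradient descent** [16]. Let $u^{(1)}=0$, and let $u^{(t+1)}$ be the projection of $u^{(t)}-\eta g_t$ onto the ball of radius $R$. For any vectors $g_t$ and any $\|u^*\|\le R$,
$$\sum_{t\le T}\langle g_t,u^{(t)}-u^*\rangle\le\frac{R^2}{2\eta}+\frac\eta2\sum_{t\le T}\|g_t\|^2.$$

**(F3) Local limit theorem** [17, Chapter VII]. Let $u_1,u_2,\dots$ be i.i.d. with mean zero, finite variance and a bounded density. Then the density of $D^{-1/2}\sum_{i\le D}u_i$ converges uniformly to the centered normal density with the same variance.

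**(F4) Wintner's theorem** [18, Chapter 1]. A convolution of symmetric unimodal distributions on $\mathbb R$ is symmetric and unimodal.
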